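# A Quadratic Lower Bound for Online Reinforcement Learning in Exogenous Block MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exogenous block Markov decision process (Ex-BMDP) models reinforcement learning (RL) from observations that mix a small controllable state with temporally correlated noise. When the noise is independent over time, the cost of learning the representation is linear in $S\log|\Phi|$, where $S$ is the number of controllable states and $\Phi$ is the decoder class. Existing guarantees for correlated noise need extra assumptions or a simulator with resets, yet no lower bound has shown that the correlation costs anything. We prove that it does. We construct Ex-BMDPs with two actions, polylogarithmic horizon, and fully known controllable dynamics on which every online algorithm needs $\tilde\Omega(S^2\log|\Phi|/\epsilon)$ episodes to find an $\epsilon$-optimal policy. We also give an algorithm with resets that solves the same instances to constant accuracy from $\tilde O(S\log|\Phi|)$ samples. Online and simulator access are therefore polynomially separated in this model. The lower bound rests on a controlled Markov chain that a random lookup table of width $W$ imitates within total variation $\tilde O(W^{-2})$ along every fixed action sequence, although feedback control distinguishes the two. We show that this exponent is optimal for such imitation.

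**Index Terms.** Reinforcement learning (RL), exogenous block MDP (Ex-BMDP), sample complexity, lower bound, local simulator.

## I. Introduction

Block MDPs are a standard model for RL with rich observations [1], [2]. The observation determines a latent state, and the learner is given a class $\Phi$ that contains the correct decoder. With $S$ latent states, $A$ actions, and horizon $H$, an $\epsilon$-optimal policy can be learned from $\tilde O(\mathrm{poly}(H)\,SA(\log|\Phi|+SA)/\epsilon^2)$ episodes [3], [4]. This guarantee requires the observation noise to be drawn afresh at each step. To cover persistent distractors, such as lighting or background motion, Efroni *et al.* [5] introduced the Ex-BMDP, in which an arbitrarily large uncontrolled Markov chain also enters the observation.

However, the statistical cost of this extension is not understood. Efroni *et al.* [5] gave an algorithm for nearly deterministic dynamics. Later algorithms assume factored observations [6], or deterministic dynamics with fast-mixing noise [7]. Xie *et al.* [8] observed that every Ex-BMDP has coverability at most $SA$ and obtained a sample complexity linear in $SA$, but only under Bellman completeness, which decoder realizability does not imply. Mhammedi *et al.* [9] handled the general model by allowing resets to previously observed states, with a sample complexity quadratic in the coverability.

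The known negative results concern other settings. Modi *et al.* [10] and Amortila *et al.* [11] showed that selecting among decoders can be hard, using trees in which the agent controls as many states as the lower bound counts episodes. Misra *et al.* [12] proved a lower bound for learning Ex-BMDP representations from action-free videos. Sekhari *et al.* [13] and Li [14] proved lower bounds for learners that receive a policy class instead of a decoder class. To our knowledge, no previous result excludes an online algorithm that learns Ex-BMDPs at the Block MDP rate. Two questions follow.

*Q1: Does temporal correlation of the noise make online RL statistically harder, when the correct decoder belongs to $\Phi$?*

*Q2: If so, do resets provably remove the additional cost?*

We answer both questions affirmatively. The contributions are as follows.

- We construct a controlled Markov chain and a random table of width $W$ whose trajectories are $\tilde O(W^{-2})$-close under every fixed action sequence (Theorem 2). A feedback policy nevertheless reaches a goal in the chain that fixed sequences almost never reach (Theorem 1). The exponent $2$ cannot be improved (Theorem 3).
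- We use these tables as false decoders to prove an $\tilde\Omega(S^2\log|\Phi|/\epsilon)$ lower bound for online RL in Ex-BMDPs (Theorem 4). It follows that the regret rate of [8] fails without completeness (Corollary 1), and that RL under known latent dynamics can cost the square of the coverability (Corollary 2).
- We give an algorithm with resets whose cost for learning the representation is linear in $S\log|\Phi|$ (Theorem 5), which establishes the separation (Corollary 3).

The separation is polynomial. We do not decide whether all Ex-BMDPs can be learned online from polynomially many episodes.

## II. Preliminaries

We first recall the model and the two forms of access to it.

*Ex-BMDP:* An Ex-BMDP [5] has a finite set $\mathcal S$ of endogenous states, a set $\Xi$ of exogenous states, and a finite action set $\mathcal A$. We write $S=|\mathcal S|$ and $A=|\mathcal A|$. An episode has steps $t=0,\dots,H$, and we include the step in the endogenous state. The initial states $s_0$ and $\xi_0$ are independent. The action $a_t$ is chosen at step $t-1$, after which

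$$s_t\sim\mathbb P(\cdot\mid s_{t-1},a_t),\qquad \xi_t\sim\mathbb P_{\rm ex}(\cdot\mid\xi_{t-1})$$

are drawn independently. The learner observes $x_t\sim q(\cdot\mid s_t,\xi_t)$ and the reward $r_t=R(s_{t-1},a_t,s_t)\ge0$. The rewards of an episode sum to at most $1$.

The distributions $q(\cdot\mid s,\xi)$ have disjoint supports, so $s_t=\phi^*(x_t)$ for some decoder $\phi^*$. The learner knows a finite class $\Phi\ni\phi^*$. We write $J(\pi)$ for the expected total reward of a policy and $J^*$ for its maximum. By backward induction, the optimal action-value function is $Q^*(\phi^*(x),a)$, where $Q^*$ is that of the endogenous MDP.

*Access models:* An *online* learner runs complete episodes with arbitrary adaptive policies. A learner with a *local simulator* [9] may also return to any observation it has seen and draw an independent transition from it.

*Notation:* We use $\mathrm{TV}(P,P')=\sum_z(P(z)-P'(z))_+$ and $[N]=\{1,\dots,N\}$. Intervals of steps contain integers only. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in $S,A,H,1/\epsilon$, and $\log|\Phi|$.

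## III. Imitation of a Controlled Chain by a Table

Once the noise of an episode is fixed, the output of any decoder is a function of the current endogenous state. A false decoder therefore behaves like a random lookup table. This section shows how closely such a table can imitate a controlled Markov chain.

Fix an integer $m\ge24$ and set

$$\ell=\lceil\log_2(10m)\rceil,\qquad u=m-\ell,\qquad \eta=\frac1{1+2^\ell},$$

$$T_k=2m+k(m+2)\quad(0\le k\le m),\qquad H=T_m=m^2+4m .$$

We call $(T_{k-1},T_k]$ the $k$th *epoch*, and $T_1,\dots,T_{m-1}$ the *checkpoints*.

Actions are bits. The *position* $y_t\in\{0,1\}^m$ consists of the last $m$ actions, padded with zeros when $t<m$. There are thus $W=2^m$ positions. A *label* is a pair consisting of a status and a hint. The status is a *ticket* $j\in\{0,\dots,m\}$, *on*, or *off*. The hint is $0$, $1$, or blank.

**Definition 1 (Decoy table).** Draw independent fair bits $g_1,\dots,g_{H+1}$. Independently, draw $K\in[m+1]$ with $\Pr(K=k)=\Pr(K>k)=2^{-k}$ for $k\le m$. Set $w_t=m$ for $m\le t\le2m$. For $t$ in epoch $k$, set

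$$w_t=\begin{cases}u,&k<K,\\ \min\{m,\,w_{t-1}+1\},&k=K,\\ \infty,&k>K.\end{cases}\tag{1}$$

Given actions $a_1,\dots,a_t$, define the errors $e_i=a_i\oplus g_i$. Let $j$ be the largest index in $(t-m,t]\cap[m]$ with $e_j=1$, and let $j=0$ if there is none. The label $\Lambda(t,y_t)$ is given by the first rule that applies.

1. If $t<m$, it is ticket $j$ with hint $g_{t+1}$.
2. If $j\ge1$, it is ticket $j$ with a blank hint.
3. If $w_t<\infty$ and $e_i=0$ for all $i\in(t-w_t,t]$, it is *on* with hint $g_{t+1}$.
4. Otherwise, it is *off* with a blank hint.

Every finite $w_t$ lies in $[u,m]$. Hence the label depends on the actions only through $y_t$, as the notation requires.

For $\mathbf a\in\{0,1\}^H$, let $\mathsf T^{\mathbf a}$ be the law of $(\Lambda(t,y_t))_{t=0}^H$. For $t>2m$, define

$$\rho_t=\mathsf T^{\mathbf a}(\text{off at step }t-1\text{ and on at step }t).\tag{2}$$

For each fixed $\mathbf a$, the errors are independent fair bits. So $\rho_t$ does not depend on $\mathbf a$, and $\rho_t\le2^{-u}$. We set $\rho_t=0$ for $t\le2m$.

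**Definition 2 (Label chain).** The label chain starts with ticket $0$. Its hint is a fresh fair bit at each step $t<m$ and at each step with status *on*, and is blank otherwise. The action $a_t$ is *correct* if it equals the hint at step $t-1$. The status evolves as follows.

1. For $t\le m$, an incorrect action $a_t$ replaces the current ticket by ticket $t$.
2. The ticket $j$ held after action $a_m$ is kept until it is redeemed at step $m+j$. At that step the status is *on* with probability $2^{-j}$ and *off* otherwise. In particular, ticket $0$ gives status *on* at step $m$.
3. If the status is *on* at step $t-1$ and $a_t$ is incorrect, it becomes *off*. If $a_t$ is correct, it stays *on*, except that it becomes *off* with probability $\eta$ when $t-1$ is a checkpoint.
4. If the status is *off* at step $t-1$, it becomes *on* with probability $\rho_t$ and otherwise stays *off*.

Let $\mathsf P^{\mathbf a}$ be the law of its label trajectory under $\mathbf a$.

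**Theorem 1 (Value of feedback).** *In the label chain, the policy that plays every displayed hint ends with status on with probability at least $0.9$.*

*Proof.* This policy is *on* at step $m$. It can lose that status only at the $m-1$ checkpoints, and $(m-1)\eta\le0.1$. ∎

In the table, the same policy succeeds only if $K\ge m$, which has probability $2^{1-m}$. Fixed action sequences barely detect this difference.

**Theorem 2 (Imitation bound).** *For every $\mathbf a\in\{0,1\}^H$,*

$$\mathrm{TV}(\mathsf P^{\mathbf a},\mathsf T^{\mathbf a})+\mathsf T^{\mathbf a}(\text{on at step }H)\ \le\ \tau:=4H^2\,4^{-u}\ \le\ \frac{6400\,m^6}{4^m}.\tag{3}$$

*Proof Sketch.* At each checkpoint, half of the tables that are still active switch off permanently. Just before the checkpoint, such a table has one position with status *on*, whereas a surviving table has $2^\ell$. A visitor who meets an *on* position by chance is therefore in a terminating table with probability only $\eta$, exactly as in the chain. This is the size bias familiar from the inspection paradox. It makes the statistics of a single short visit agree. Two visits, or one long visit, have probability $\tilde O(W^{-2})$. Appendix A gives the full proof. ∎

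The next theorem shows that no other chain or table achieves a better exponent.

**Theorem 3 (Optimality of the exponent).** *Let a position evolve deterministically from a fixed start under the actions, taking at most $W$ values at each step. Consider any controlled Markov chain on a label set $\mathcal Z$, whose transitions may depend on the step and the position, and any random table from steps and positions to $\mathcal Z$. Denote their trajectory laws by $\mathsf P^{\mathbf a}$ and $\mathsf T^{\mathbf a}$, and let $G\subseteq\mathcal Z$. Suppose that, for every $\mathbf a$,*

$$\mathrm{TV}(\mathsf P^{\mathbf a},\mathsf T^{\mathbf a})\le\sigma,\qquad \mathsf P^{\mathbf a}(z_H\in G)\le\sigma .$$

*If some policy drives the chain to $z_H\in G$ with probability at least $3/4$, then*

$$\sigma\ge\frac1{16(H+1)^3\,|\mathcal Z|\,W^2}.$$

*Proof Sketch.* In a table, the joint law of the labels at two positions does not depend on the route between them. This yields an approximate supermartingale that bounds the probability of reaching a rare label. Appendix B gives the full proof. ∎

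## IV. Lower Bounds for Online Learning

We now hide one copy of the label chain among many decoy tables.

### A. Sample Complexity of Ex-BMDPs

Fix an integer $d\ge1$ and $\epsilon\in(0,1/2]$. Set

$$p=2\epsilon,\qquad N=4^m,\qquad n^*=\frac{d\,4^m}{128000\,m^6\,p},\qquad D=\left\lceil\frac{50(n^*+1)^2}{p}\right\rceil .$$

*Endogenous MDP:* The state is $(t,y,z)$, where $y$ is the position and $z$ is a label. We add one more status, *idle*. With probability $1-p$ the episode is idle, and its label is *idle* with a blank hint throughout. Otherwise the episode is *active* and the label follows Definition 2. The only reward is $1$, received if the status at step $H$ is *on*. Let $\mathcal Z$ denote the enlarged label set. Since $|\mathcal Z|=3(m+4)\le4m$,

$$2^m\le S=(H+1)2^m|\mathcal Z|\le8m^3\,2^m.\tag{4}$$

*Exogenous process:* The exogenous state $\xi=(c,\nu)$ is uniform on $[d]\times[D]$ and stays constant during the episode. We call $c$ the *context*.

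*Decoders:* An observation is a tuple $x=(\xi,t,y,z^1,\dots,z^N)$. For $\theta\in[N]^d$, let

$$\phi_\theta(x)=(t,y,z^{\theta_c}).$$

The class $\Phi=\{\phi_\theta:\theta\in[N]^d\}$ has $\log_2|\Phi|=2md$.

*Emissions:* An instance is specified by $\theta$ and by a table $\Lambda_{\xi,i}$ for each pair $(\xi,i)$. In an active episode, the state $(t,y,z)$ and the noise $\xi$ emit the observation with

$$z^{\theta_c}=z,\qquad z^i=\Lambda_{\xi,i}(t,y)\quad\text{for }i\ne\theta_c.\tag{5}$$

In an idle episode, all $N$ coordinates show the idle label.

The emission is deterministic and injective in $(s,\xi)$. Every instance is therefore an Ex-BMDP, with decoder $\phi_\theta\in\Phi$. Hiding randomness in a large unknown emission is a known device in RL lower bounds; see, for example, [13]–[15].

**Theorem 4 (Quadratic lower bound).** *Consider any online algorithm that uses at most $n^*$ episodes. It may know $\Phi$, the endogenous MDP, and the exogenous dynamics. On some instance above, its output $\hat\pi$ satisfies $J^*-J(\hat\pi)>\epsilon$ with probability greater than $2/3$. These instances have $A=2$ and $H=O(\log^2S)$, and*

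$$n^*\ge c_0\,\frac{S^2\log|\Phi|}{\epsilon\,\log^{13}S}\tag{6}$$

*for an absolute constant $c_0>0$.*

*Proof Sketch.* We compare the true process with a null process in which all $N$ coordinates are decoys and no reward is paid. Theorem 2 applies to fixed action sequences, whereas the learner is adaptive. However, it can choose among only $2^H$ sequences in an episode, and this raises the discrepancy averaged over the $N$ coordinates only to $O(\tau+H/N)$. Each context thus needs $\Omega(1/\tau)$ active episodes. Appendix C gives the full proof. ∎

Since $d$ is arbitrary, $\log|\Phi|$ may be much larger than $S$. The extra factor of $S$ therefore multiplies the cost of learning the representation, and it is present even though there are no dynamics to estimate. At constant accuracy, the Block MDP bound quoted in Section I is $\tilde O(S\log|\Phi|)$ for the same $S,A,H$ whenever $\log|\Phi|\ge S$. This answers Q1.

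### B. Consequences for Coverability

The coverability of an MDP is

$$C_{\rm cov}=\max_t\inf_{\mu}\sup_\pi\|d_t^\pi/\mu\|_\infty,$$

where $d_t^\pi$ is the state-action law at step $t$ and $\mu$ ranges over probability distributions. Xie *et al.* [8, Theorem 1] obtain regret $\tilde O(H\sqrt{C_{\rm cov}\,n\log|\mathcal F|})$ over $n$ episodes, up to logarithms of $n$. Their value class $\mathcal F$ must contain the optimal action-value function and be closed under Bellman backups.

**Corollary 1 (Completeness cannot be dropped in Ex-BMDPs).** *Take $d=p=1$ and $\mathcal F=\{Q^*(\phi(\cdot),\cdot):\phi\in\Phi\}$. At $n=\lfloor n^*\rfloor$, every online algorithm has expected regret at least $0.77n$ on some instance. This exceeds $H\sqrt{C_{\rm cov}\,n\log|\mathcal F|}$ by a factor $\tilde\Omega(\sqrt S)$.*

*Proof.* Inequality (13) in Appendix C applies to the policy used in each of the first $n$ episodes. Averaged over instances, each episode therefore earns at most $0.13$, while $J^*\ge0.9$. Moreover, $C_{\rm cov}\le2S$ by [8], $\log_2|\mathcal F|\le2m$, and $n=\tilde\Omega(S^2)$. ∎

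In the latent-dynamics framework of [11], the decoder recovers the entire latent state, and emissions are conditionally independent given that state.

**Corollary 2 (Known coverable latent dynamics).** *For arbitrarily large $C$, there is a single latent MDP with coverability at most $C$, two actions, and horizon $O(\log^2C)$ for which learning from rich observations requires $\tilde\Omega(C^2\log|\Phi|/\epsilon)$ online episodes.*

*Proof.* Regard $(s,\xi)$ as the latent state, and use the decoders $x\mapsto(\phi_\theta(x),\xi)$. The latent MDP is the same for all instances. Under every policy, $d_t^\pi(s,\xi,a)\le1/|\Xi|$, so the uniform distribution certifies coverability at most $C=2S$. Now apply Theorem 4. ∎

## V. An Algorithm with Resets

The bound of [9] is quadratic in the coverability, so it does not give a separation from Theorem 4. We keep its idea of estimating Bellman errors by resampling transitions, and obtain a linear bound by applying an elimination test at each visited observation.

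Given $\epsilon\in(0,1)$, set $\zeta=\epsilon/10$ and $\alpha=\zeta/H$. Let $\mathcal F$ be a finite class of $[0,1]$-valued functions that contains some $f^*$ with

$$0\le Q^*(\phi^*(x),a)-f^*(x,a)\le\alpha\tag{7}$$

at all reachable observations.

- If the endogenous MDP is known, take $\mathcal F=\{Q^*(\phi(\cdot),\cdot):\phi\in\Phi\}$, with values clipped to $[0,1]$.
- Otherwise, compose each $\phi\in\Phi$ with each table $\mathcal S\times\mathcal A\to\alpha\mathbb Z\cap[0,1]$. Then $\ln|\mathcal F|\le\ln|\Phi|+SA\ln(1+1/\alpha)$.

Write $\pi_f$ for a greedy policy of $f$. Write $V_f(x)=\max_af(x,a)$, with $V_f=0$ at step $H$.

**Algorithm 1: Elimination with resets**

Set

$$n_0=\left\lceil\frac{\ln(2|\mathcal F|/\zeta)}{2\zeta^2}\right\rceil,\quad n=\left\lceil\frac{4SAH(1+\ln|\mathcal F|)}{\zeta^3}\right\rceil,\quad M=\left\lceil\frac{2\ln(nH/\zeta)}{\alpha^2}\right\rceil.$$

1. Draw $n_0$ initial observations, and let $\hat v(f)$ be the average of $V_f$ over them. Assign $f$ the *level* $\lfloor\hat v(f)/\zeta\rfloor$.
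2. For $k=1,\dots,n$:
   - Let $\mathcal V_k$ be the surviving functions at the highest nonempty level. If none survive, stop and return any policy.
   - Draw $f_k$ uniformly from $\mathcal V_k$, and run $\pi_{f_k}$ for one episode.
   - At each visited pair $(x,a)$, draw $M$ fresh transitions $(r^j,x^j)$. Eliminate every $f\in\mathcal V_k$ with
   $$f(x,a)-\frac1M\sum_{j=1}^M\big(r^j+V_f(x^j)\big)>2\alpha .$$
3. Return $\hat\pi=\pi_{f_k}$ for a uniformly random $k\in[n]$.

**Theorem 5 (Linear cost with resets).** *In every Ex-BMDP, Algorithm 1 satisfies $\mathbb E[J^*-J(\hat\pi)]\le\epsilon$ and draws $\tilde O\big(SAH^4\epsilon^{-5}(1+\log|\mathcal F|)\big)$ samples.*

*Proof Sketch.* A surviving function at the highest level is optimistic. Its policy can therefore be poor only by visiting pairs at which its Bellman error is large. Given the noise, there are only $SA$ pairs, so the policy of one random survivor exposes the errors of many others. Appendix D gives the full proof. ∎

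**Corollary 3 (Separation of access models).** *On the instances of Section IV-A with $p=1$, finding a $1/2$-optimal policy with probability at least $2/3$ requires $\tilde\Omega(S^2\log|\Phi|)$ online episodes. With a local simulator, $\tilde O(S\log|\Phi|)$ samples suffice.*

*Proof.* The first claim is Theorem 4. For the second, apply Theorem 5 with accuracy $1/6$ and $|\mathcal F|\le|\Phi|$, and then use Markov's inequality. Here $A=2$ and $H=O(\log^2S)$. ∎

This answers Q2.

## VI. Conclusion

We have shown that temporally correlated noise raises the online cost of learning a representation from linear to at least nearly quadratic in the number of endogenous states. This holds with two actions, a polylogarithmic horizon, and known dynamics. Resets restore the linear rate. Several questions remain.

- *A matching upper bound:* Theorem 3 limits only decoys indexed by a deterministic position. It leaves open whether $S^2\log|\Phi|\cdot\mathrm{poly}(A,H,1/\epsilon)$ episodes suffice for every Ex-BMDP with known dynamics.
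- *Mixing noise:* Our exogenous state is constant within an episode. How the cost moves between the two rates as the mixing time decreases is unknown to us.
- *Fewer resets:* Algorithm 1 resets many times at each step, and we have not determined how few resets preserve the linear rate.

## Appendix A: Proof of Theorem 2

Fix $\mathbf a$ and omit it from the notation. A *run* is a maximal interval $[s,s']$ of steps with status *on*. Its *record* $\omega$ consists of $s$, $s'$, and the hints shown during the run. A record is *short* if $s'-s\le u$. Let $Y$ be the number of runs.

Let $\gamma$ be the first $m$ hints. It is uniform on $\{0,1\}^m$ under both laws. Let $j=j(\gamma)$ be the last incorrect action among the first $m$, with $j=0$ if there is none. Under both laws, the trajectory is the same function of $\gamma$ and the records of its runs. For $s\ge m$, define

$$\beta_s(\gamma)=\begin{cases}2^{-j}\,\mathbf 1\{s=m+j\},&s\le2m,\\ \rho_s,&s>2m.\end{cases}$$

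We have $\Pr(j=0)=2^{-m}$ and $\Pr(j=i)=2^{-(m-i+1)}$ for $i\in[m]$. Hence $\mathbb E\beta_s\le2^{-u}$ for all $s$. For each $\gamma$, only one $s\le2m$ has $\beta_s\ne0$, while $\beta_s\le2^{-u}$ for all $s>2m$. Therefore

$$\mathbb E\sum_{s<t}\beta_s\beta_t\le\tfrac12H^24^{-u}.\tag{8}$$

We also use the following property of the table. By (1), $w_{t+1}\le w_t+1$ whenever $w_{t+1}$ is finite. So a run that contains step $t<H$ continues to step $t+1$ unless $e_{t+1}=1$, or $t$ is the checkpoint $T_K$. In the latter case no further run occurs.

**Lemma 1 (Short runs).** *For every $\gamma$ and every short record $\omega$,*

$$\mathsf P(\omega\text{ occurs}\mid\gamma)\le\mathsf T(\omega\text{ occurs}\mid\gamma).$$

*Moreover, $\mathsf T(\text{a run starts at }s\mid\gamma)=\beta_s(\gamma)$ for every $s\ge m$.*

*Proof.* Let $E_s$ be the event that a run starts at $s$. We first compare its probabilities.

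In the table, the status is ticket $j$ on $[m,m+j)$. At a step $t\in[m+j,2m]$, the status is *on* exactly when $e_{m+1}=\dots=e_t=0$. So the only possible start up to step $2m$ is $m+j$, and it has conditional probability $2^{-j}$.

At a step $t\ge2m$, the status depends only on $K$ and $e_{m+1},\dots,e_t$, which are independent of $\gamma$. By (2), $\mathsf T(E_s\mid\gamma)=\rho_s$ for $s>2m$. This proves the second claim.

In the chain, $\mathsf P(E_s\mid\gamma)=\beta_s$ for $s\le2m$. For $s>2m$,

$$\mathsf P(E_s\mid\gamma)=\rho_s\,\mathsf P(\text{off at }s-1\mid\gamma)\le\beta_s .$$

It remains to show that a short record on $[s,s']$ has the same probability under both laws, conditionally on $E_s$ and $\gamma$. In both processes, the hints from step $s$ onward are fresh fair bits, and the run ends at the first incorrect action or at step $H$. The only other way to end is at a checkpoint. If $[s,s']$ contains no checkpoint, the conditional probabilities therefore agree.

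Otherwise, $[s,s']$ contains exactly one checkpoint $T_k$, because checkpoints are $m+2>u$ steps apart. Then

$$T_k\ge s\ge T_k-u=T_{k-1}+\ell+2.$$

By (1), $w_{s-1}=w_s=m$ if $K=k$, and $w_{s-1}=w_s=u$ if $K>k$. If $K<k$, then $E_s$ is impossible.

When $w_{s-1}=w_s=w$, the event $E_s$ says that $e_{s-w}=1$ and the next $w$ errors vanish. This has probability $2^{-w-1}$. Since $\Pr(K=k)=\Pr(K>k)$,

$$\Pr(K=k\mid E_s,\gamma)=\frac{2^{-m-1}}{2^{-m-1}+2^{-u-1}}=\eta .$$

The hints $g_{s+1},g_{s+2},\dots$ are independent of $(K,E_s,\gamma)$. So the table ends the run at $T_k$ by a coin of probability $\eta$ that is independent of the hints, as the chain does. ∎

**Lemma 2 (Repeated and long runs).** *We have*

$$\mathbb E_{\mathsf T}[Y(Y-1)]\le H^24^{-u},\qquad \mathsf P(Y\ge2)\le\tfrac12H^24^{-u},$$

$$\mathsf P(\text{some run is not short})\le\tfrac12H4^{-u}.$$

*Proof.* Suppose that runs of the table start at $s$ and at $t>s$. The first did not end at $T_K$, so $e_i=1$ for some $i\in(s,t)$. The errors vanish on both $(s-u,s]$ and $(t-u,t]$. The index $i$ separates these blocks, so they are disjoint. This event thus has probability at most $4^{-u}$. There are at most $H^2/2$ pairs $s<t$, which proves the first bound.

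In the chain, a run starts at $t>2m$ with probability at most $\beta_t$ given any past. A second run can start only at such a step. The second bound now follows from (8).

Finally, a run that is not short needs $u+1$ consecutive correct actions. Given its start, this has probability at most $2^{-u-1}$. Multiplying by $\sum_s\mathbb E\beta_s\le H2^{-u}$ gives the third bound. ∎

We now bound $\sum_z(\mathsf P(z)-\mathsf T(z))_+$ over three classes of trajectories.

*No run.* By Lemma 1 and a union bound, $\mathsf T(Y=0\mid\gamma)\ge1-\sum_s\beta_s$. In the chain,

$$\mathsf P(Y=0\mid\gamma)=\prod_s(1-\beta_s)\le1-\sum_s\beta_s+\sum_{s<t}\beta_s\beta_t .$$

There is one such trajectory for each $\gamma$. By (8), this class contributes at most $\frac12H^24^{-u}$.

*Exactly one run, which is short.* If $z$ has prefix $\gamma$ and record $\omega$, Lemma 1 gives

$$\mathsf P(z)\le\mathsf T(\gamma,\ \omega\text{ occurs})=\mathsf T(z)+\mathsf T(\gamma,\ \omega\text{ occurs},\ Y\ge2).$$

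Summing over $(\gamma,\omega)$, this class contributes at most $\mathbb E_{\mathsf T}[Y\mathbf 1\{Y\ge2\}]\le H^24^{-u}$.

*All other trajectories.* By Lemma 2, their total $\mathsf P$-probability is at most $H^24^{-u}$.

Hence $\mathrm{TV}(\mathsf P,\mathsf T)\le3H^24^{-u}$. Status *on* at step $H$ requires $K\ge m$ and $u$ vanishing errors. Its $\mathsf T$-probability is thus at most $2^{1-m-u}\le4^{-u}$. This proves the first inequality in (3). The second follows from $H\le2m^2$ and $2^\ell\le20m$. ∎

## Appendix B: Proof of Theorem 3

Let $\kappa=1/(4(H+1)W|\mathcal Z|)$. If $\sigma\ge\kappa$, the claim holds, so assume $\sigma<\kappa$.

A *node* is a reachable pair $v=(t,y)$. There are at most $(H+1)W$ nodes. Whenever $v'$ is reachable from $v$, fix one action sequence from $v$ to $v'$ and call it the *route*. The route from $v$ to itself is empty.

Let $v_0$ be the initial node, and let $p_v$ be the law of the chain's label after the route from $v_0$ to $v$. Call $(v,z)$ *rare* if $p_v(z)<\kappa$. Every pair at step $H$ with $z\in G$ is rare.

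Let $h(v,z;v')$ be the probability that the chain, started at $(v,z)$ and driven along the route to $v'$, arrives at a rare pair. Set it to $0$ if $v'$ is unreachable from $v$. Define

$$\Psi(v,z)=\sum_{v'}h(v,z;v').$$

Then $\Psi\ge0$ everywhere, $\Psi\ge1$ at rare pairs, and

$$\mathbb E\Psi(v_0,z_0)\le(H+1)W|\mathcal Z|\kappa=\tfrac14.\tag{9}$$

Take a pair $(v,z)$ that is not rare, an action $a$ leading to the node $v^+$, and a node $v'$ reachable from $v^+$. Consider two action sequences that both begin with the route from $v_0$ to $v$. The first continues along the route from $v$ to $v'$. The second plays $a$ and then the route from $v^+$ to $v'$. Extend both arbitrarily to length $H$.

Consider the event that the label at $v$ is $z$ and the pair at $v'$ is rare. In the table it has the same probability under both sequences. Its two probabilities in the chain thus differ by at most $2\sigma$. By the Markov property,

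$$p_v(z)\,\Big|\mathbb E\big[h(v^+,z^+;v')\mid v,z,a\big]-h(v,z;v')\Big|\le2\sigma .$$

Nodes that are unreachable from $v^+$ contribute nothing to $\Psi(v^+,\cdot)$. Summing over $v'$ therefore gives

$$\mathbb E[\Psi(v^+,z^+)\mid v,z,a]\le\Psi(v,z)+\frac{2\sigma(H+1)W}{\kappa}.\tag{10}$$

Run the policy in the statement, and stop it at the first rare pair or at step $H$. By (9) and (10),

$$\tfrac34\le\Pr(\text{a rare pair is reached})\le\tfrac14+8\sigma(H+1)^3W^2|\mathcal Z| .$$

Rearranging proves the theorem. ∎

## Appendix C: Proof of Theorem 4

For an action sequence $\mathbf a$ and a label trajectory $z$ with $\mathsf T^{\mathbf a}(z)>0$, define

$$\lambda(\mathbf a,z)=\frac{\mathsf P^{\mathbf a}(z)\,\mathbf 1\{z\text{ is not on at step }H\}}{\mathsf T^{\mathbf a}(z)},\qquad U(\mathbf a,z)=\big(1-\lambda(\mathbf a,z)\big)_+ .$$

Then $U\in[0,1]$, and Theorem 2 gives $\mathbb E_{z\sim\mathsf T^{\mathbf a}}U(\mathbf a,z)\le\tau$.

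The next lemma handles adaptivity. It is a description-length argument of the kind used in adaptive data analysis [16].

**Lemma 3 (Adaptive actions).** *Draw $N$ independent decoy tables, and let $z^{i,\mathbf a}$ be the trajectory of table $i$ under $\mathbf a$. Then*

$$\mathbb E\max_{\mathbf a\in\{0,1\}^H}\frac1N\sum_{i=1}^NU(\mathbf a,z^{i,\mathbf a})\le2\tau .$$

*Proof.* For fixed $\mathbf a$, the summands are independent. Each satisfies $\mathbb E\exp(U)\le1+(\mathrm e-1)\tau$. By Jensen's inequality,

$$\mathbb E\max_{\mathbf a}\sum_iU(\mathbf a,z^{i,\mathbf a})\le\ln\sum_{\mathbf a}\mathbb E\exp\Big(\sum_iU(\mathbf a,z^{i,\mathbf a})\Big)\le H\ln2+(\mathrm e-1)\tau N .$$

Divide by $N$ and use $H/N\le\tau/4$. ∎

Fix an algorithm. By adding ignored episodes, we may assume that it uses exactly $n\le n^*$ episodes. Run its output policy in an additional episode, numbered $n+1$. Draw a random instance by taking $\theta$ uniform and all tables $\Lambda_{\xi,i}$ independent with the law of Definition 1.

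*Step 1: Fresh tables.* Consider the *fresh process*, in which the $N$ tables are redrawn independently in every episode. It can be coupled to agree with the actual process unless two of the $n+1$ episodes have the same exogenous state. That event has probability at most

$$\frac{(n+1)^2}{2D}\le\frac p{100}.\tag{11}$$

*Step 2: A null process.* In the fresh process, condition on the exogenous states of all episodes and on which episodes are active. These variables are independent of $\theta$ and of the algorithm's randomness. Suppose that episode $n+1$ is active and has context $c$. Condition also on $\theta_{c'}$ for all $c'\ne c$.

Call an episode *marked* if it is active and has context $c$. Let $B$ be the number of marked episodes, including the last one. Let $\mathbf P_i$ be the law of the transcript when $\theta_c=i$.

Define the null law $\mathbf P_0$ in the same way, with one change. In marked episodes, all $N$ coordinates are read from fresh tables and the reward is zero. This law does not depend on $i$.

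Take a transcript in the support of $\mathbf P_0$. Write $\mathbf a_k$ for its actions in episode $k$, and $z_k^i$ for the trajectory of coordinate $i$ in that episode. Its probability is a product of two kinds of factors: the algorithm's action probabilities, and the probabilities that the environment responds as recorded to the recorded actions.

The algorithm's factors and the unmarked episodes are identical under $\mathbf P_0$ and $\mathbf P_i$. A marked episode contributes $\prod_{i'}\mathsf T^{\mathbf a_k}(z_k^{i'})$ under $\mathbf P_0$. Under $\mathbf P_i$, the $i$th factor is replaced by the numerator of $\lambda(\mathbf a_k,z_k^i)$, whose indicator accounts for the zero reward. Hence

$$\frac{\mathbf P_i}{\mathbf P_0}=\prod_{k\text{ marked}}\lambda(\mathbf a_k,z_k^i)\ \ge\ 1-\sum_{k\text{ marked}}U(\mathbf a_k,z_k^i).$$

Every transcript in the support of $\mathbf P_0$ has zero reward in episode $n+1$. Therefore

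$$\mathbf P_i(\text{episode }n+1\text{ is rewarded})\le\sum_{k\text{ marked}}\mathbb E_{\mathbf P_0}U(\mathbf a_k,z_k^i).$$

Now average over $i$. In each marked episode of the null process, the tables are independent and $z_k^i=z^{i,\mathbf a_k}$. Lemma 3 applies however $\mathbf a_k$ was chosen, and gives

$$\frac1N\sum_{i=1}^N\mathbf P_i(\text{episode }n+1\text{ is rewarded})\le2\tau B.\tag{12}$$

*Step 3: Removing the conditioning.* The last episode is active with probability $p$, and idle episodes earn nothing. Given that the last episode is active, $\mathbb EB=1+pn/d$.

For $m\ge24$, (3) gives $\tau\le1/100$. The definition of $n^*$ gives $\tau pn/d\le1/20$. Combining (11) and (12), the expectation over the instance and the algorithm satisfies

$$\mathbb EJ(\hat\pi)\le2\tau p\Big(1+\frac{pn}d\Big)+\frac p{100}\le0.13\,p.\tag{13}$$

Some fixed instance therefore has $\mathbb EJ(\hat\pi)\le0.13p$. On that instance, Markov's inequality gives $\Pr(J(\hat\pi)\ge0.4p)\le0.325$. Theorem 1 gives $J^*\ge0.9p$. So $J^*-J(\hat\pi)>p/2=\epsilon$ with probability at least $0.675$.

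Finally, (4) gives $4^m\ge S^2/(64m^6)$ and $m\le\log_2S$. Substituting these and $d=\log_2|\Phi|/(2m)$ into $n^*$ yields (6). ∎

## Appendix D: Proof of Theorem 5

Define the Bellman error

$$\mathcal E_f(x,a)=f(x,a)-\mathbb E[r+V_f(x')\mid x,a]\le1 .$$

Call $(x,a)$ *bad for $f$* if $\mathcal E_f(x,a)>3\alpha$. Let $b(f)$ be the expected number of pairs bad for $f$ that $\pi_f$ visits in one episode. With $v(f)=\mathbb EV_f(x_0)$, the standard telescoping identity [3] gives

$$v(f)-J(\pi_f)=\sum_{t=1}^H\mathbb E_{\pi_f}\mathcal E_f(x_{t-1},a_t)\le3\zeta+b(f).\tag{14}$$

*Step 1: Accuracy of the tests.* Each sampled value $r^j+V_f(x^j)$ lies in $[0,2]$. By Hoeffding's inequality, their average deviates from its mean by more than $\alpha$ in a given direction with probability at most

$$\exp(-M\alpha^2/2)\le\frac{\zeta}{nH}\le\frac12 .$$

A function tested at a pair that is bad for it is thus eliminated with probability at least $1/2$. By (7), $\mathcal E_{f^*}\le\alpha$. So $f^*$ survives all $nH$ tests with probability at least $1-\zeta$.

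Hoeffding's inequality also gives $|\hat v(f)-v(f)|\le\zeta$ for all $f$ with probability at least $1-\zeta$. When both events hold, every $f\in\mathcal V_k$ has level at least that of $f^*$. Hence

$$v(f)\ge v(f^*)-3\zeta\ge J^*-4\zeta .$$

Together with (14), this gives

$$J^*-J(\pi_f)\le7\zeta+b(f)\qquad\text{for all }f\in\mathcal V_k.\tag{15}$$

*Step 2: Progress in one round.* We use a decoupling argument in the style of [8], [17]. Condition on the history before round $k$. Let $b_k$ be the mean of $b(f)$ over $f\in\mathcal V_k$, and let $\Delta_k$ be the fraction of $\mathcal V_k$ eliminated in the round. Set both to zero if the algorithm has stopped.

Draw the exogenous trajectory of an episode in advance. For every $s\in\mathcal S$, also draw the observation $X(s)$ that would be emitted at $s$. Given $X$, each $\pi_f$ is a policy of the endogenous MDP.

Let $d_f(s,a)\in[0,1]$ be the probability, given $X$, that $\pi_f$ visits $(s,a)$. Let $\chi_f(s,a)$ be the indicator that $(X(s),a)$ is bad for $f$. Write $\bar d$ and $\bar\chi$ for their means over $\mathcal V_k$. The mean of $d_f\chi_f$ is at most $\min\{\bar d,\bar\chi\}\le(\bar d\bar\chi)^{1/2}$. By the Cauchy–Schwarz inequality,

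$$b_k^2\le\Big(\mathbb E_X\sum_{s,a}\big(\bar d(s,a)\bar\chi(s,a)\big)^{1/2}\Big)^2\le SA\ \mathbb E_X\sum_{s,a}\bar d(s,a)\bar\chi(s,a).$$

The last expectation is the expected sum, over the $H$ pairs visited in round $k$, of the fraction of $\mathcal V_k$ for which the pair is bad. So the expected fraction of $\mathcal V_k$ that is tested at some bad pair is at least $b_k^2/(SAH)$. By Step 1,

$$\mathbb E[\Delta_k\mid\text{history}]\ge\frac{b_k^2}{2SAH}.\tag{16}$$

*Step 3: Total progress.* Within one level, the eliminated fractions sum to at most $\sum_{i\le|\mathcal F|}1/i\le1+\ln|\mathcal F|$. There are at most $2/\zeta$ levels. By (16) and the choice of $n$,

$$\Big(\frac1n\sum_{k=1}^n\mathbb Eb_k\Big)^2\le\frac1n\sum_{k=1}^n\mathbb Eb_k^2\le\frac{4SAH(1+\ln|\mathcal F|)}{\zeta n}\le\zeta^2 .$$

The two events of Step 1 fail with total probability at most $2\zeta$, and the suboptimality never exceeds $1$. By (15),

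$$\mathbb E[J^*-J(\hat\pi)]\le7\zeta+\zeta+2\zeta=\epsilon .$$

The algorithm draws at most $n_0+n+nH(M+1)$ samples, which is the stated bound. ∎
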